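\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{{\mathcal A}}
\newcommand{\sB}{{\mathcal B}}
\newcommand{\sE}{{\mathcal E}}
\newcommand{\sK}{{\mathcal K}}
\newcommand{\sP}{{\mathcal P}}
\newcommand{\sW}{{\mathcal W}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\sY}{{\mathcal Y}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Fh}{\widehat{F}}

\begin{document}

\title{An Exact Exchange Rate for Corrupted Sources, \\ with Application to \\ Learning from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
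\maketitle

\begin{abstract}
We ask what a collection of corrupted training samples is worth when nothing is assumed about the data distribution or the learning algorithm. We show that loss correction extends from losses to entire learners. Given any learner for $k$ examples with a fixed level of label noise, we construct a learner for noisier sources that, under every distribution, has the same mean prediction and no larger variance. Its squared-loss risk is no larger, and its excess classification risk is at most twice as large. The only requirement is that the signal-to-noise ratios of the new examples add up to those of the old ones, and for symmetric noise this is necessary at every sample size. For arbitrary label channels, the exchange rate is a ratio of Fisher informations. Noise-free labels are an exception, with a worst-case price that is quadratic in $k$. In learning from label proportions, we show that $14k$ random bags of arbitrary sizes can replace $k$ examples with $25\%$ label noise, again for every learner and every distribution.
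\end{abstract}

\section{INTRODUCTION}

We consider binary classification from several data sets whose labels have been randomly flipped, each at its own known rates. \citet{scott19} minimized a weighted sum of corrected empirical risks over a kernel class. Their optimized bound depends on the data sets only through a sum of signal-to-noise ratios (SNRs). This suggests a fixed rate at which the quantity of labels can be traded for their quality. However, it is an upper bound for one algorithm and one class. It does not say whether the same trade is available to a nearest neighbor rule, a neural network, or a method that exploits some special structure of the distribution.

There is reason for doubt. When feature vectors do not repeat, no number of examples with $40\%$ label noise can be converted into a single example with $25\%$ noise. An algorithm designed for the cleaner source therefore cannot be run on simulated data.

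We prove that the trade is nevertheless available to every learner, and we find its exact terms. For instance, one example with $25\%$ noise can be replaced by $8$ examples with $40\%$ noise, or by $33$ with $45\%$ noise. These amounts can be mixed freely, and neither can be lowered. The guarantee holds for each distribution separately and contains no complexity term. Fast rates and adaptivity to unknown structure therefore carry over automatically. We then apply the same construction to learning from label proportions (LLP), where the rates of any supervised learner carry over with no dependence on bag size.

\subsection{Related Work and Contributions}

\citet{natarajan18} construct unbiased losses for a single noisy source. \citet{rooyen18} extend them to general corruptions and ask how different kinds of corrupted data should be compared. \citet{scott19,scott20} introduce SNR weights. These analyses rest on uniform convergence over a function class. Rates under label noise have also been derived for particular methods and models, for example by \citet{cannings20} and, with several sources, by \citet{cai21}. Our main contribution, Theorem \ref{thm:snr}, shows that SNR is exactly additive for all learners and all models at once.

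Two earlier methods treat the learner as a black box. \citet{hopkins22} run it on every labeling of a sample and choose among the results by empirical risk. With a corrected loss, this uses on the order of $k/\eps^2$ noisy examples to come within $\eps$ of a learner that uses $k$, so rates of convergence are not preserved. \citet{kuchenhoff06} add label noise and extrapolate back to zero noise, which is approximate in general.

The order of \citet{blackwell53} and the weighted garbling order of \citet{kim24} are based on simulating one experiment from another. Comparisons in large samples \citep{mu21} fix a finite parameter space before the sample size grows. Our comparison is uniform over models. The condition in our Theorem \ref{thm:fisher} is, after normalization, the ``less noisy'' order of \citet{korner77} in the $\chi^2$ form of \citet{makur18}. Its tensorization, and the comparison with erasure channels used in Theorem \ref{thm:minimax}, are known \citep{polyanskiy17}. We show that this order is necessary and sufficient for exchanging sources learner by learner. The proof of Theorem \ref{thm:snr} is different and explicit. It combines loss correction with the $U$-statistic decomposition of \citet{hoeffding48} and the sampling scheme of \citet{deville98} and \citet{srinivasan01}.

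In LLP, pairing bags is due to \citet{scott19}. \citet{busa23} give an unbiased loss for random bags. \citet{busa25} and \citet{applebaum25} center the bag sums to remove the bag size from the variance, and derive sample complexity bounds for specific risk minimization procedures. We borrow both pairing and centering. Our contribution is to obtain a bag-size-free guarantee for every learner.

\subsection{Notation and Terminology}

Let $P$ be a clean distribution on $\sX\times\{-1,1\}$, with marginal $P_X$ and regression function $\mu(x):=\E[Y\,|\,X=x]$. A {\em learner} is a bounded measurable function $F(x)=F(x;\text{data})$ of a test point and the training data. Internal randomness can be averaged out, which preserves the mean and does not increase the variance.

For classification, $F(x)\in[0,1]$ is the probability of predicting $+1$. Set $e_F(x):=\E F(x)$ if $\mu(x)<0$ and $e_F(x):=1-\E F(x)$ otherwise. This is the probability of disagreeing with the Bayes classifier. The expected {\em excess risk} under the 0-1 loss is
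$$
\sE_P(F):=\int|\mu(x)|\,e_F(x)\,P_X(dx).
$$
Risks are evaluated under the clean distribution, whatever the training data. For a signed measure $\nu$, we write $\nu f:=\int f\,d\nu$.

\subsection{Outline}

Sec. \ref{sec:mult} establishes the exchange rates for corrupted sources, and Sec. \ref{sec:llp} treats LLP. Sec. \ref{sec:discrim} translates the results into risk bounds, and Sec. \ref{sec:disc} describes their limits. All proofs are in Sec. \ref{sec:proofs}.

\section{EXCHANGING MULTIPLE CORRUPTED SOURCES}
\label{sec:mult}

We begin with a single example, and then correct a whole learner.

\subsection{Correcting a Single Example}

A source with noise proportions $\rho=(\rho^+,\rho^-)$ draws $(X,Y)\sim P$ and reports $(X,\Yt)$, where a label $\pm1$ is flipped with probability $\rho^\pm$, independently of $X$. Call this distribution $P^\rho$, and assume $\theta:=1-\rho^+-\rho^->0$. The corrected label $\Yh:=(\Yt+\rho^+-\rho^-)/\theta$ satisfies $\E[\Yh\,|\,X,Y]=Y$. We define the SNR of one example to be
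$$
s:=\frac1{\max_y\Var(\Yh\,|\,Y=y)}=\frac{\theta^2}{4\max\{\rho^+(1-\rho^+),\ \rho^-(1-\rho^-)\}}\in(0,\infty].
$$
For symmetric noise, $s=\theta^2/(1-\theta^2)$.

Fix a {\em reference source} with symmetric noise rate $\rho_0\in(0,\frac12)$ and corresponding parameters $\theta_0$ and $s_0$. Denote its examples by $W=(X,Z)$ and their distribution by $Q$. Given an example $(X,\Yt)\sim P^\rho$, define
\begin{equation}
\label{eqn:nu}
\nu:=\frac{1+\theta_0\Yh}2\,\delta_{(X,1)}+\frac{1-\theta_0\Yh}2\,\delta_{(X,-1)}.
\end{equation}
This measure has total mass one, but it may have a negative weight. It stands in for a reference example in the following sense.

\begin{lemma}
\label{lem:single}
For every $P$ and every bounded measurable $f$,
$$
\E[\nu f]=Qf\qquad\text{and}\qquad\Var(\nu f)\le\max(1,s_0/s)\Var_Q(f).
$$
\end{lemma}

\subsection{Correcting a Learner}

Let $0<\lambda\le1$. We say that a collection of data {\em $\lambda$-emulates} $k$ reference examples if, for every learner $F$ on $k$ iid draws from $Q$, there is a learner $\Fh$ on that data such that
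\begin{equation}
\label{eqn:emulate}
\E\Fh(x)=\E F(x)\quad\text{and}\quad\Var\Fh(x)\le\lambda\Var F(x)\qquad\text{for all $P$ and all $x$.}
\end{equation}
Already for $\lambda=1$, the squared-loss risk of $\Fh$ is at most that of $F$, and $\Fh$ yields a classifier with at most twice the excess risk (Prop. \ref{prop:risk}).

Now let $S_1,\ldots,S_N$ be independent samples, where $S_i$ consists of $n_i$ iid draws from $P^{\rho_i}$. Let $\theta_i$ and $s_i$ be the parameters of the $i$th source.

\begin{thm}
\label{thm:snr}
The samples $S_1,\ldots,S_N$ $\lambda$-emulate $k$ reference examples if
\begin{equation}
\label{eqn:snr}
\sum_{i=1}^Nn_i\min(s_i,s_0)\ \ge\ \frac{ks_0}{\lambda}.
\end{equation}
Suppose also that $s_i\le s_0$ for all $i$, and that the differences $\rho_i^+-\rho_i^-$ are all nonnegative or all nonpositive. Then \eqref{eqn:snr} is necessary as well.
\end{thm}

Symmetric noise rates of $25\%$, $40\%$ and $45\%$ have SNRs $1/3$, $1/24$ and $1/99$. So $4000$ examples from the second source and $16500$ from the third can together replace $1000$ from the first.

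The corrected learner is explicit. Number all the examples $1,\ldots,n$, and let $\nu_j$ be the measure \eqref{eqn:nu} for the $j$th. Average $F$ over orderings of its sample, so that it is symmetric. Then set
\begin{equation}
\label{eqn:corrected}
\Fh(x):=\E_I\Big[\Big(\bigotimes_{j\in I}\nu_j\Big)F(x;\cdot)\Big].
\end{equation}
Here $I$ is a random set of $k$ examples, with negatively correlated memberships, that includes an example from source $i$ with probability proportional to $\min(s_i,s_0)$.

{\bf Additional remarks:}
{\bf (1)} The sufficiency in Theorem \ref{thm:snr} and both LLP theorems follow from a master theorem stated in Sec. \ref{sec:proofs}. A single term of \eqref{eqn:corrected} can have variance exponential in $k$, because correction inflates the interactions among $d$ examples by a factor exponential in $d$. Averaging over $I$ shrinks the same interactions by another factor exponential in $d$. Condition \eqref{eqn:snr} makes the second effect outweigh the first for every $d$.

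{\bf (2)} If $F$ is the corrected empirical risk of a fixed decision function, then $\Fh$ is the weighted empirical risk of \citet{scott19}, with weights proportional to $n_i\min(s_i,s_0)$. Their estimator is thus the linear case of \eqref{eqn:corrected}. Their SNR, $\theta^2/(1+|\rho^+-\rho^-|)^2$, agrees with ours up to a constant when the noise rates are bounded away from $0$ and $1$.

The exchange also runs in the other direction, provided the smaller sample is compensated for its missing feature vectors. Let $\sP$ be any family of clean distributions. Let $R$ be the minimax excess risk over $\sP$ from $S_1,\ldots,S_N$, and $R_0(k)$ the minimax excess risk from $k$ reference examples. In both, give the learner an additional infinite iid sequence from $P_X$.

\begin{thm}
\label{thm:minimax}
Suppose the sources are symmetric with $\theta_i\le\theta_0$, and set $k^*:=\sum_in_i\theta_i^2/\theta_0^2$. For every $\sP$ and $0<\eps\le1$,
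$$
\tfrac12R_0\big(\lceil(1+\eps)k^*\rceil\big)-\tfrac12e^{-\eps^2k^*/3}\ \le\ R\ \le\ 2R_0\big(\lfloor(1-\theta_0^2)k^*\rfloor\big).
$$
\end{thm}

In every model, then, both upper and lower bounds depend on the sources through the single number $\sum_in_i\theta_i^2$.

\subsection{Arbitrary Label Channels}

We next allow several sources on both sides of the exchange, and drop the requirement of equal means. Let $\sY$ be any finite label set. A source is now a channel $T(z\,|\,y)$ with finitely many outputs, and it reports $X$ together with $Z\sim T(\cdot\,|\,Y)$. This covers asymmetric noise, partial labels and unlabeled data. We delete outputs that never occur. For $p\in(0,\infty)^{\sY}$ and $u\in\R^{\sY}$, define the Fisher information
$$
J_T(p,u):=\sum_z\frac{(uT)(z)^2}{(pT)(z)},\qquad\text{where }(uT)(z):=\sum_yu_yT(z\,|\,y).
$$
A {\em plan} $\sB$ consists of $n_i$ examples from each of finitely many channels $T_i$, and has information $J_\sB:=\sum_in_iJ_{T_i}$. Let $\sA$ be a second plan, with sample sizes $k_j$. We write $t\sA$ for the plan with every sample size multiplied by $t$.

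\begin{thm}
\label{thm:fisher}
(a) Suppose $J_\sB\ge(1+\eps)^2J_\sA$ everywhere, with $0<\eps\le1$. Set $\tau:=\sum_ie^{-\eps^2n_i/8}+\sum_je^{-\eps^2k_j/8}$. For every $[0,1]$-valued learner $F$ for $\sA$, there is a learner $\Fh$ for $\sB$ such that
$$
\E(\Fh(x)-c)^2\le\E(F(x)-c)^2+\tau\qquad\text{for all $P$, $x$ and $c\in[0,1]$.}
$$
If $\sY=\{-1,1\}$, there is a learner $G$ for $\sB$ with $\sE_P(G)\le2\sE_P(F)+2\tau$ for all $P$.

(b) Suppose $J_\sB(p,u)<J_\sA(p,u)$ for some $p,u$. For every $C\ge1$ there is $c_0>0$ such that the following holds for all large $t$. There are distributions $P_0,P_1$ on a three-point feature space and a $\{0,1\}$-valued statistic $F$ of $t\sA$ such that every statistic $G$ of $t\sB$ has
$$
\E_{P_\sigma}(G-\sigma)^2\ge C\,\E_{P_\sigma}(F-\sigma)^2+c_0\qquad\text{for some $\sigma\in\{0,1\}$.}
$$
If $\sY=\{-1,1\}$, there is likewise a learner $F$ for $t\sA$ such that every learner $G$ for $t\sB$ has $\sE_{P_\sigma}(G)\ge C\sE_{P_\sigma}(F)+c_0/t$ for some $\sigma$.
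\end{thm}

In (a), $c$ can be any target of estimation, such as a class probability at $x$. The asymptotic exchange rate is therefore exactly $\sup_{p,u}J_\sA/J_\sB$. Above this rate every learner transfers, up to an exponentially small term. Below it no constant factor suffices. Part (b) also shows that, under the necessity conditions of Theorem \ref{thm:snr}, biased learners cannot improve the rate in \eqref{eqn:snr} for $\lambda=1$.

\subsection{Replacing Clean Examples}

A clean example has infinite SNR. This causes no difficulty when the labels are intrinsically uncertain. Indeed, if $|\mu|\le\theta_0<1$, then $P$ is itself the reference corruption of the distribution with regression function $\mu/\theta_0$. The $i$th source is a corruption of that distribution with SNR at least $\theta_i^2\theta_0^2$. By Theorem \ref{thm:snr}, for all such $P$, $k$ clean examples can be replaced once $\sum_in_i\theta_i^2\ge k/(1-\theta_0^2)$. Without this assumption the price is quadratic.

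\begin{thm}
\label{thm:clean}
(a) Let $0<\delta<1$ and $\sum_in_i\min(s_i,2k)\ge2k^2\lceil8\log(2/\delta)\rceil$. For every classification learner $F$ on $k$ clean examples, there is a learner $G$ on $S_1,\ldots,S_N$ with $\sE_P(G)\le16\sE_P(F)+\delta$ for all $P$.

(b) For every $C\ge1$ there is $c>0$ such that, for all large $k$, some learner $F$ on $k$ clean examples has the following property. If the sources are symmetric, $\delta\le k^{-2}$, and some $G$ satisfies $\sE_P(G)\le C\sE_P(F)+\delta$ for all $P$, then $\sum_in_is_i\ge ck^2\log(1/\delta)$.
\end{thm}

\section{Learning from Label Proportions}
\label{sec:llp}

In LLP the data are $M$ independent bags of feature vectors, with sizes $m_1,\ldots,m_M$. Each bag carries one number in place of its labels. We treat two standard models, and in both the sizes are arbitrary.

\subsection{Bags with known population proportions}

Following \citet{scott19,scott20}, suppose bag $i$ consists of iid draws from $\g_iP_++(1-\g_i)P_-$. The proportion $\g_i$ is known, and $P_\pm$ are the class-conditional distributions. Take $P$ to have equal class priors, so that risk under $P$ is the balanced error rate. Define
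$$
V:=\sum_{i=1}^Mm_i(\g_i-\bar\g)^2,\qquad\text{where }\bar\g:=\frac{\sum_im_i\g_i}{\sum_im_i}.
$$

\begin{thm}
\label{thm:pop}
The bags $\lambda$-emulate $k$ reference examples if $V\ge(1+4s_0)k/\lambda$.
\end{thm}

The proof pairs individual instances after sorting them by the proportions of their bags. It requires neither equal bag sizes nor a matching algorithm.

\subsection{Random bags with observed proportions}

Now suppose each bag consists of iid draws from an arbitrary $P$, and that we observe its feature vectors and the average of its labels. The class prior is unknown.

\begin{thm}
\label{thm:random}
The bags $\lambda$-emulate $k$ reference examples if $\lfloor M/2\rfloor\ge(1+16s_0)k/\lambda$.
\end{thm}

For $\rho_0=\frac14$ we have $s_0=\frac13$, so $14k$ bags suffice when $\lambda=1$. This holds even for very large bags, in which the proportion says almost nothing about any one label. We have not optimized the constants in this section.

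\section{Discrimination Rules}
\label{sec:discrim}

We now pass from the moment comparison \eqref{eqn:emulate} to risks.

\subsection{Surrogate and 0-1 Losses}

\begin{prop}
\label{prop:risk}
Let $F$ and $\Fh$ satisfy \eqref{eqn:emulate}.

(a) Let $\ell$ be a loss such that each $\ell(\cdot,y)$ has a $\beta$-Lipschitz derivative on $\R$ and is $\alpha$-strongly convex on an interval containing the range of $F$. If $\lambda\le\alpha/\beta$, then for all $P$,
$$
\E\,\ell(\Fh(X),Y)\le\E\,\ell(F(X),Y).
$$

(b) If $F$ is $[0,1]$-valued, there is $\psi:\R\to[0,1]$, depending only on $\lambda$, such that for all $P$,
$$
\sE_P(\psi(\Fh))\le\min\{2,\ 1+3\sqrt\lambda\}\,\sE_P(F).
$$
\end{prop}

Part (a) covers the squared loss with $\lambda=1$, and the logistic loss with $\lambda$ depending only on the range of $F$. It compares the risks themselves, so any oracle inequality for the expected risk of $F$ holds unchanged for $\Fh$.

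\subsection{Rates and Consistency}

The reference distribution is an ordinary classification problem, to which any supervised learner may be applied. For $\rho_0=\frac14$, it has marginal $P_X$ and regression function $\mu/2$. Excess risks under $Q$ are then half of those under $P$. Combining this with Prop. \ref{prop:risk}(b) and Theorems \ref{thm:snr}, \ref{thm:pop} and \ref{thm:random} gives the following.

\begin{cor}
\label{cor:rates}
Let $\rho_0=\frac14$, and let $F$ be any supervised classification learner on $k$ examples. Let $\eps_k(Q)$ be its excess risk when trained and tested on $Q$. There is a learner $G$ with $\sE_P(G)\le4\eps_k(Q)$ for all $P$, using any one of the following:
\begin{enumerate}
\item noisy sources with $\sum_in_i\min(3s_i,1)\ge k$;
\item bags with known proportions and $V\ge7k/3$, where $P$ has equal class priors;
\item $14k$ random bags.
\end{enumerate}
\end{cor}

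Smoothness, margin, sparsity and intrinsic dimension conditions pass from $P$ to $Q$ with at most a change of constants. For example, \citet{audibert07} obtain excess risk $O(k^{-\beta(1+\alpha)/(2\beta+d)})$ on $\R^d$ for $\beta$-H\"older regression functions with margin exponent $\alpha$, under their strong density assumption. LLP therefore attains the rate $M^{-\beta(1+\alpha)/(2\beta+d)}$, with a constant independent of the bag sizes. Similarly, the universal consistency of nearest neighbor rules on $\R^d$ \citep{stone77} carries over whenever $\sum_in_i\min(s_i,1)$, $V$ or $M$ diverges. No bounded noise condition is needed.

\section{DISCUSSION}
\label{sec:disc}

Some restriction on the loss is unavoidable. Suppose the labels on a very large finite set are uniformly random, and the task is to name one positive point. A modest reference sample succeeds with probability close to $1-\rho_0$. A sample with symmetric noise rate $\rho>\rho_0$ cannot do better than $1-\rho$ until points repeat. Also, our 0-1 guarantees concern excess risk over the Bayes classifier. They do not give a multiplicative bound on 0-1 regret against a misspecified class.

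The results are statistical. Evaluating \eqref{eqn:corrected} may take exponential time. A polynomial-time version of Theorem \ref{thm:clean}(a) would learn parities with constant noise, which is believed to be hard; see \citet{blum03}. It would be useful to identify learners whose correction can be computed efficiently. Finally, we have assumed known noise proportions. Sources of unknown quality raise separate obstacles \citep{hanneke22}.

\begin{thebibliography}{99}

\bibitem[Applebaum et~al.(2025)]{applebaum25}
L.~Applebaum, T.~Dick, C.~Gentile, H.~Kaplan, and T.~Koren. Optimal learning from label proportions with general loss functions. arXiv preprint, 2025.

\bibitem[Audibert and Tsybakov(2007)]{audibert07}
J.-Y. Audibert and A.~Tsybakov. Fast learning rates for plug-in classifiers. {\em Ann. Statist.}, 35, 2007.

\bibitem[Blackwell(1953)]{blackwell53}
D.~Blackwell. Equivalent comparisons of experiments. {\em Ann. Math. Statist.}, 24, 1953.

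\bibitem[Blum et~al.(2003)]{blum03}
A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. {\em J. ACM}, 50, 2003.

\bibitem[Busa-Fekete et~al.(2023)]{busa23}
R.~Busa-Fekete, H.~Choi, T.~Dick, C.~Gentile, and A.~Mu\~noz Medina. Easy learning from label proportions. In {\em NeurIPS}, 2023.

\bibitem[Busa-Fekete et~al.(2025)]{busa25}
R.~Busa-Fekete, T.~Dick, C.~Gentile, H.~Kaplan, T.~Koren, and U.~Stemmer. Nearly optimal sample complexity for learning with label proportions. In {\em ICML}, 2025.

\bibitem[Cai and Wei(2021)]{cai21}
T.~Cai and H.~Wei. Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. {\em Ann. Statist.}, 49, 2021.

\bibitem[Cannings et~al.(2020)]{cannings20}
T.~Cannings, Y.~Fan, and R.~Samworth. Classification with imperfect training labels. {\em Biometrika}, 107, 2020.

\bibitem[Deville and Till\'e(1998)]{deville98}
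J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. {\em Biometrika}, 85, 1998.

\bibitem[Hanneke and Kpotufe(2022)]{hanneke22}
S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. {\em Ann. Statist.}, 50, 2022.

\bibitem[Hoeffding(1948)]{hoeffding48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.}, 19, 1948.

\bibitem[Hopkins et~al.(2022)]{hopkins22}
M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In {\em COLT}, 2022.

\bibitem[Kim and Obara(2024)]{kim24}
D.~Kim and I.~Obara. Weighted garbling. arXiv:2410.21694, 2024.

\bibitem[K\"orner and Marton(1977)]{korner77}
J.~K\"orner and K.~Marton. Comparison of two noisy channels. In {\em Topics in Information Theory}. North-Holland, 1977.

\bibitem[K\"uchenhoff et~al.(2006)]{kuchenhoff06}
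H.~K\"uchenhoff, S.~Mwalili, and E.~Lesaffre. A general method for dealing with misclassification in regression: The misclassification SIMEX. {\em Biometrics}, 62, 2006.

\bibitem[Makur and Polyanskiy(2018)]{makur18}
A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. {\em IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[Mu et~al.(2021)]{mu21}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. {\em Econometrica}, 89, 2021.

\bibitem[Natarajan et~al.(2018)]{natarajan18}
N.~Natarajan, I.~Dhillon, P.~Ravikumar, and A.~Tewari. Cost-sensitive learning with noisy labels. {\em JMLR}, 18, 2018.

\bibitem[Polyanskiy and Wu(2017)]{polyanskiy17}
Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In {\em Convexity and Concentration}. Springer, 2017.

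\bibitem[Scott and Zhang(2019)]{scott19}
C.~Scott and J.~Zhang. Learning from multiple corrupted sources, with application to learning from label proportions. arXiv:1910.04665, 2019.

\bibitem[Scott and Zhang(2020)]{scott20}
C.~Scott and J.~Zhang. Learning from label proportions: A mutual contamination framework. In {\em NeurIPS}, 2020.

\bibitem[Srinivasan(2001)]{srinivasan01}
A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. In {\em FOCS}, 2001.

\bibitem[Stone(1977)]{stone77}
C.~Stone. Consistent nonparametric regression. {\em Ann. Statist.}, 5, 1977.

\bibitem[van Rooyen and Williamson(2018)]{rooyen18}
B.~van Rooyen and R.~Williamson. A theory of learning with corrupted labels. {\em JMLR}, 18, 2018.

\end{thebibliography}

\section{PROOFS}
\label{sec:proofs}

Every function of a reference example can be written as $f(x,z)=a(x)+b(x)z/\theta_0$. We abbreviate $a=a(X)$ and $b=b(X)$. Conditioning on $(X,Y)$ gives
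\begin{equation}
\label{eqn:varQ}
Qf=\E[a+bY],\qquad\Var_Q(f)=\Var(a+bY)+\E[b^2]/s_0.
\end{equation}

The first lemma supplies the random set in \eqref{eqn:corrected}. It is known \citep{deville98,srinivasan01}, and we include its short proof.

\begin{lemma}
\label{lem:pivot}
Let $\pi\in[0,1]^n$ have integer sum $k$. There is a random $I\subseteq\{1,\ldots,n\}$ with $|I|=k$, $\Pr(j\in I)=\pi_j$ for all $j$, and $\Pr(H\subseteq I)\le\prod_{j\in H}\pi_j$ for all sets $H$.
\end{lemma}
\begin{proof}
While $\pi$ has a fractional coordinate, it has at least two, say $i$ and $j$. Consider the segment in $[0,1]^n$ along which only $\pi_i$ and $\pi_j$ change and their sum is fixed. Move to a random endpoint, with probabilities that preserve the mean. This makes another coordinate integral, so the process ends at the indicator of a set $I$ of size $k$. Each product $\prod_{l\in H}\pi_l$ is concave along each such segment, so its expectation never increases.
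\end{proof}

The second lemma is used for Theorems \ref{thm:minimax} and \ref{thm:fisher}. For a channel $T$, let $(Tg)(y):=\sum_zT(z\,|\,y)g(z)$. Write $T\succeq T'$ if $J_T\ge J_{T'}$ everywhere. It suffices to check this for probability vectors $p$ and sum-zero vectors $u$. This is because $J_T$ is homogeneous in $p$, and $J_T(p,u+cp)=J_T(p,u)+c^2$ for such $p$ and $u$.

\begin{lemma}
\label{lem:lift}
Let $T_j\succeq T_j'$ for $j=1,\ldots,n$, and let $T=\bigotimes_jT_j$ and $T'=\bigotimes_jT_j'$. For every function $f$ of the output of $T'$, there is a function $g$ of the output of $T$, depending measurably on $f$, such that at every input
$$
Tg=T'f\qquad\text{and}\qquad T(g^2)\le T'(f^2).
$$
\end{lemma}
\begin{proof}
For any channel $U$ we have $J_{T_1\otimes U}(p,u)=\sum_{z}J_{T_1}(p_{z},u_{z})$, where $p_{z}(y):=\sum_{y'}p(y,y')U(z\,|\,y')>0$ and $u_{z}$ is defined in the same way. Hence $T_1\otimes U\succeq T_1'\otimes U$. Replacing one factor at a time gives $T\succeq T'$.

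Fix a positive vector $p$. For all $u$, Cauchy-Schwarz gives
$$
\langle u,T'f\rangle^2\le J_{T'}(p,u)\,\langle p,T'(f^2)\rangle\le J_T(p,u)\,\langle p,T'(f^2)\rangle.
$$
The squared norm of $uT/pT$ in $L^2(pT)$ is $J_T(p,u)$. So $uT/pT\mapsto\langle u,T'f\rangle$ is a well-defined linear functional on a subspace of $L^2(pT)$, with squared norm at most $\langle p,T'(f^2)\rangle$. Its Riesz representer $g_p$ satisfies
\begin{equation}
\label{eqn:riesz}
Tg_p=T'f\qquad\text{and}\qquad\langle p,T(g_p^2)\rangle\le\langle p,T'(f^2)\rangle.
\end{equation}

It remains to remove the dependence on $p$. Let $\sK$ be the set of vectors $v$ such that $v\ge T(g^2)$ for some $g$ with $Tg=T'f$. This set is nonempty, convex, upward closed and contained in the nonnegative orthant. It is closed because a bound on $T(g^2)$ bounds $g$. If $T'(f^2)\notin\sK$, strict separation gives $p\ge0$ with $\inf_{v\in\sK}\langle p,v\rangle>\langle p,T'(f^2)\rangle$. This remains true after a small positive constant is added to every coordinate of $p$, which contradicts \eqref{eqn:riesz}. So a suitable $g$ exists. Choose the one of least Euclidean norm. It is a semialgebraic, and hence measurable, function of $f$.
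\end{proof}

We now state the master theorem. Let $Q$ be a distribution on any space $\sW$, and let $\kappa\ge1$. A {\em $\kappa$-correction} is a random signed measure $\nu$ on $\sW$, with finite support, bounded total variation and total mass one, such that
$$
\E[\nu f]=Qf\qquad\text{and}\qquad\Var(\nu f)\le\kappa\Var_Q(f)
$$
for all bounded measurable $f$.

\begin{thm}
\label{thm:master}
Let $\nu_1,\ldots,\nu_n$ be independent, with $\nu_j$ a $\kappa_j$-correction, and suppose $\lambda:=k/\sum_j\kappa_j^{-1}\le1$. Let $I$ be given by Lemma \ref{lem:pivot} with $\pi_j=\lambda/\kappa_j$. For every bounded, measurable, symmetric $F:\sW^k\to\R$, the statistic $\Fh:=\E_I[(\bigotimes_{j\in I}\nu_j)F]$ satisfies
$$
\E\Fh=Q^kF\qquad\text{and}\qquad\Var\Fh\le\lambda\Var_{Q^k}(F).
$$
\end{thm}
\begin{proof}
For $0\le d\le k$ define
$$
f_d(w_1,\ldots,w_d):=\big[(\delta_{w_1}-Q)\otimes\cdots\otimes(\delta_{w_d}-Q)\otimes Q^{k-d}\big]F.
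$$
Each $f_d$ is bounded and symmetric. It is also {\em degenerate}: integrating one argument against $Q$ gives zero, for all values of the others. Expanding each $\delta_{w}$ as $(\delta_w-Q)+Q$ yields the Hoeffding decomposition, valid at every point,
$$
F(w_1,\ldots,w_k)=\sum_{H\subseteq\{1,\ldots,k\}}f_{|H|}(w_H),\qquad\Var_{Q^k}(F)=\sum_{d=1}^k\binom kd\|f_d\|^2.
$$
The norms are those of $L^2(Q^d)$. Write $\nu_H:=\bigotimes_{j\in H}\nu_j$. Since every $\nu_j$ has mass one,
\begin{equation}
\label{eqn:expand}
\Fh=\sum_{H\subseteq\{1,\ldots,n\},\ |H|\le k}\Pr(H\subseteq I)\ \nu_Hf_{|H|}.
\end{equation}
The term with $H=\emptyset$ is $f_0=Q^kF$.

Let $f$ be any bounded degenerate function of $|H|$ arguments, and let $j\in H$. Condition on all the measures other than $\nu_j$. Then $\nu_Hf=\nu_jg$, where $g(w):=\nu_{H\setminus\{j\}}f(w,\cdot)$ is bounded and $Qg=0$. So $\nu_Hf$ has conditional mean zero. It follows that the nonconstant terms of \eqref{eqn:expand} are centered and pairwise orthogonal. The same conditioning gives
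$$
\E(\nu_Hf)^2\le\kappa_j\int\E\big(\nu_{H\setminus\{j\}}f(w,\cdot)\big)^2\,Q(dw).
$$
Each $f(w,\cdot)$ is again degenerate, so by induction $\E(\nu_Hf)^2\le\|f\|^2\prod_{j\in H}\kappa_j$. Therefore
\begin{align*}
\Var\Fh&\le\sum_{d=1}^k\|f_d\|^2\sum_{|H|=d}\Pr(H\subseteq I)^2\prod_{j\in H}\kappa_j\\
&\le\sum_{d=1}^k\|f_d\|^2\lambda^d\sum_{|H|=d}\Pr(H\subseteq I)\\
&\qquad\text{(by Lemma \ref{lem:pivot}, applied to one factor, and $\pi_j\kappa_j=\lambda$)}\\
&=\sum_{d=1}^k\lambda^d\binom kd\|f_d\|^2\\
&\qquad\text{(because $|I|=k$)}\\
&\le\lambda\Var_{Q^k}(F).\qedhere
\end{align*}
\end{proof}

In each application, the $\nu_j$ are computed from the data and the $\kappa_j$ do not depend on $P$. Symmetrizing a learner preserves its mean and does not increase its variance. So $\lambda$-emulation follows whenever $\sum_j\kappa_j^{-1}\ge k/\lambda$.

\subsection{Proof of Lemma \ref{lem:single} and Theorem \ref{thm:snr}}

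For the measure \eqref{eqn:nu}, $\nu f=a+b\Yh$. Its mean is $\E[a+bY]$, and its variance is at most $\Var(a+bY)+\E[b^2]/s$. Comparison with \eqref{eqn:varQ} proves the lemma. Sufficiency of \eqref{eqn:snr} follows from Theorem \ref{thm:master}, with $\kappa^{-1}=\min(s_i,s_0)/s_0$ for each example from source $i$.

For necessity, let $X$ be constant, so that $P$ is described by one number $\mu\in(-1,1)$. Take $F=\sum_{j\le k}Z_j/(k\theta_0)$, which is unbiased for $\mu$. An example from source $i$ has Fisher information $1/\Var_\mu(\Yh_i)$ about $\mu$. If $\Fh$ satisfies \eqref{eqn:emulate}, the Cram\'er-Rao inequality gives
$$
\Big(\sum_i\frac{n_i}{\Var_\mu(\Yh_i)}\Big)^{-1}\le\Var\Fh\le\lambda\,\frac{1-\mu^2\theta_0^2}{k\theta_0^2}.
$$
Suppose $\rho_i^+\ge\rho_i^-$ for all $i$. Then $\rho_i^+(1-\rho_i^+)-\rho_i^-(1-\rho_i^-)=\theta_i(\rho_i^+-\rho_i^-)\ge0$, so $\Var_\mu(\Yh_i)\to1/s_i$ as $\mu\to1$. The right side tends to $\lambda/(ks_0)$, which gives \eqref{eqn:snr}. In the other case let $\mu\to-1$.

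\subsection{Proof of Proposition \ref{prop:risk}}

Fix $x$ and set $p:=\E F(x)$. For (a), let $\ell_x(t):=\E[\ell(t,Y)\,|\,X=x]$. Smoothness and then strong convexity give
$$
\E\,\ell_x(\Fh(x))\le\ell_x(p)+\frac{\beta\lambda}2\Var F(x)\le\ell_x(p)+\frac\alpha2\Var F(x)\le\E\,\ell_x(F(x)).
$$
Now integrate over $x$.

For (b), both of our choices satisfy $\psi(1-t)=1-\psi(t)$. By symmetry we may assume $\mu(x)<0$, so that $e_F(x)=p$. First take
\begin{equation}
\label{eqn:psi}
\psi_0(t):=\frac{t^2}{t^2+(1-t)^2}\le2t^2.
\end{equation}
Then $\E\psi_0(\Fh(x))\le2\E\Fh(x)^2\le2\E F(x)^2\le2p$.

Next set $h:=\sqrt\lambda/2$, and define $\psi$ by $\psi(0)=0$ and
$$
\psi'(t)=\frac{1}{1-h}\max\Big\{0,\ \min\Big(\frac th,\,1,\,\frac{1-t}h\Big)\Big\}.
$$
Then $\psi(1)=1$, $\psi(p)\le p/(1-h)$, and $\psi'$ is Lipschitz with constant $1/(h(1-h))$. Since $\Var\Fh(x)\le\lambda p$,
$$
\E\psi(\Fh(x))\le\frac p{1-h}+\frac{\lambda p}{2h(1-h)}=\frac{1+\sqrt\lambda}{1-\sqrt\lambda/2}\,p\le(1+3\sqrt\lambda)p.
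$$
Use the better of the two choices, and integrate against $|\mu(x)|P_X(dx)$.

\subsection{Proof of Theorem \ref{thm:minimax}}

Since $\theta_i^2\le s_i\le s_0$, we have $\sum_in_i\min(s_i,s_0)/s_0\ge(1-\theta_0^2)k^*$. The upper bound follows from Theorem \ref{thm:snr} and Prop. \ref{prop:risk}(b), applied conditionally on the unlabeled sequence. It is trivial if the floor is zero.

For the lower bound, let $T_i'$ be the channel of source $i$. Let $T_i$ report a reference label with probability $\theta_i^2/\theta_0^2$, and a blank otherwise. For $p=(\frac{1+\mu}2,\frac{1-\mu}2)$ and $u=(\frac12,-\frac12)$,
$$
J_{T_i}(p,u)=\frac{\theta_i^2}{1-\mu^2\theta_0^2}\ge\frac{\theta_i^2}{1-\mu^2\theta_i^2}=J_{T_i'}(p,u).
$$
Hence $T_i\succeq T_i'$. Let $F$ be a learner for $S_1,\ldots,S_N$. Fix the test point and all feature vectors, and apply Lemma \ref{lem:lift} to $F$ as a function of the noisy labels. This gives a learner $\Fh$ for the channels $T_i$. Conditionally on the features and clean labels, it has the same mean as $F$ and no larger second moment. So \eqref{eqn:emulate} holds with $\lambda=1$, and $\sE_P(\psi_0(\Fh))\le2\sE_P(F)$.

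The data for $\Fh$ can be simulated by drawing the blank positions, filling them with unlabeled points, and filling the others with reference examples. The number of nonblank positions is a sum of independent Bernoulli variables with total mean $k^*$. By the Chernoff bound, it exceeds $(1+\eps)k^*$ with probability at most $e^{-\eps^2k^*/3}$. On that event predict arbitrarily, at an excess risk of at most one. Thus $R_0(\lceil(1+\eps)k^*\rceil)\le2R+e^{-\eps^2k^*/3}$.

\subsection{Proof of Theorem \ref{thm:fisher}}

(a) Let $n:=\sum_in_i$. Taking $u=p$ in the hypothesis shows $n\ge(1+\eps)^2\sum_jk_j$. Define two channels that choose a source at random and report its index along with its output. The channel $T$ chooses source $i$ of $\sB$ with probability $n_i/n$. The channel $T'$ chooses source $j$ of $\sA$ with probability $(1+\eps)^2k_j/n$, and otherwise reports a blank. For sum-zero $u$ we have $J_T=J_\sB/n$ and $J_{T'}=(1+\eps)^2J_\sA/n$. Hence $T\succeq T'$.

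Draw a Poisson number of clean examples, with mean $n/(1+\eps)$. Under $T$, the number sent to source $i$ is Poisson with mean $n_i/(1+\eps)$. By the Chernoff bound, it exceeds $n_i$ with probability at most
$$
\exp\Big(-n_i\Big[\log(1+\eps)-\frac\eps{1+\eps}\Big]\Big)\le e^{-\eps^2n_i/8}.
$$
Under $T'$, the number sent to source $j$ is Poisson with mean $(1+\eps)k_j$. It is less than $k_j$ with probability at most $\exp(-k_j[\eps-\log(1+\eps)])\le e^{-\eps^2k_j/8}$.

We build $\Fh$ in three steps. First, on the data from $T'$, run $F$ on the first $k_j$ examples of each source, and output $0$ if there are too few. This increases the squared error about $c$ by at most $\sum_je^{-\eps^2k_j/8}$. Second, for each sample size, test point and list of features, apply Lemma \ref{lem:lift}, and clip the result to $[0,1]$. This gives a learner on the data from $T$ with no larger squared error about any $c\in[0,1]$. Third, simulate the data from $T$ using $\sB$, and output $0$ if a source runs out. This costs at most $\sum_ie^{-\eps^2n_i/8}$. Averaging over the simulation cannot increase the squared error. For classification take $G=\psi_0(\Fh)$, and use \eqref{eqn:psi} with $c\in\{0,1\}$.

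(b) Normalize $p$ to be a probability vector. In the binary case we may assume, by continuity, that it is not uniform. Fix $L>0$ and put $h:=(2\sigma-1)L/\sqrt t$. On $\sX=\{1,2,3\}$, for large $t$, define
$$
P_\sigma(1,y):=\frac{p_y+hu_y}3,\qquad P_\sigma(2,y):=\frac{p_y-hu_y}3.
$$
The remaining mass $1/3$ is at the point $3$. In the binary case set $\mu(3):=(2\sigma-1)/t$. Otherwise let the label there be uniform.

For either plan, let $J$ be its information at $(p,u)$, and set $v^2:=\frac23L^2J$. The log-likelihood ratio of $P_1$ to $P_0$ is a sum of $O(t)$ independent terms of size $O(t^{-1/2})$. The terms from the point $3$ have total mean and variance $O(1/t)$. A Taylor expansion of the others and the central limit theorem show that the sum converges to $N(2v^2,4v^2)$ under $P_1$ and to $N(-2v^2,4v^2)$ under $P_0$.

Let $F$ be the likelihood ratio test for $t\sA$, and let $\Phi$ be the standard normal distribution function. Both error probabilities of $F$ tend to $\Phi(-v_\sA)$. By the Neyman-Pearson lemma, every test for $t\sB$ has an error probability of at least $\Phi(-v_\sB)-o(1)$ under one of the two distributions. Thresholding at $\frac12$ shows that every statistic $G$ has a squared error of at least one quarter of this. Since $J_\sB<J_\sA$, the ratio $\Phi(-v_\sB)/\Phi(-v_\sA)$ diverges as $L\to\infty$. So we may choose $L$ and $c_0$ with
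$$
0<c_0<\tfrac14\Phi(-v_\sB)-C\,\Phi(-v_\sA).
$$
This proves the first claim. In the binary case, $P_0$ and $P_1$ have the same Bayes labels at the points $1$ and $2$ for large $t$. Let the learner for $t\sA$ predict these, and follow the test at the point $3$. A wrong prediction there costs $1/(3t)$ in excess risk, and the second claim follows.

\subsection{Proof of Theorem \ref{thm:clean}}

(a) Take $\rho_0=1/(8k)$, so that $s_0\le1/(4\rho_0)=2k$, and let $r:=\lceil8\log(2/\delta)\rceil$. Define a learner $F'$ on $rk$ reference examples. It runs $F$ on $r$ disjoint blocks, draws a prediction from each, and takes a majority vote. A block contains a flipped label with probability at most $1/8$, so each vote at $x$ is wrong with probability at most $e_F(x)+1/8$. If $e_F(x)\le1/8$, Hoeffding's inequality gives $e_{F'}(x)\le e^{-r/8}\le\delta/2$. Otherwise $e_{F'}(x)\le1\le8e_F(x)$. Hence $\sE_P(F')\le8\sE_P(F)+\delta/2$. The hypothesis gives $\sum_in_i\min(s_i/s_0,1)\ge rk$, so Theorem \ref{thm:snr} and Prop. \ref{prop:risk}(b) apply to $F'$ with $\lambda=1$.

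(b) Let $L:=2\log(4C)$ and $k>\max(64,2L)$. Let $X$ be uniform on $\{1,2\}$, and let $P_0$ and $P_1$ have regression functions
$$
\mu_0=\Big(-1,\ -\frac1k\Big),\qquad\mu_1=\Big(-1+\frac{2L}k,\ \frac1k\Big).
$$
The learner $F$ predicts $-1$ at the point $1$. At the point $2$, it predicts $+1$ exactly when its sample contains a positive label at the point $1$. Then $\sE_{P_0}(F)=0$. Under $P_1$ it errs only at the point $2$, with probability at most $e^{-L/2}=1/(4C)$.

An error at the point $2$ costs $1/(2k)$. So $G$ predicts $+1$ there with probability at most $2k\delta\le2\sqrt\delta$ under $P_0$, and at least $\frac34-2k\delta\ge\frac12$ under $P_1$. Let $D$ be the Kullback-Leibler divergence of the noisy data under $P_1$ from the noisy data under $P_0$. By data processing, and because $\delta\le2^{-12}$,
$$
D\ge\frac12\log\frac1{2\sqrt\delta}-\log2\ge\frac18\log\frac1\delta.
$$
On the other hand, bounding the divergence of each example by its $\chi^2$ divergence gives
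$$
D\le\sum_in_i\,\E\,\frac{\theta_i^2(\mu_1(X)-\mu_0(X))^2}{1-\theta_i^2\mu_0(X)^2}\le\frac{2(L^2+1)}{k^2}\sum_in_is_i.
$$
The claim follows with $c=1/(16(L^2+1))$.

\subsection{Proof of Theorem \ref{thm:pop}}

Let $X^+$ and $X^-$ be instances from bags with proportions $\g^+$ and $\g^-$, where $\Delta:=\g^+-\g^->0$. Define a signed measure by
$$
\nu f:=\frac1\Delta\Big[(\tfrac12-\g^-)a(X^+)+\tfrac12b(X^+)\Big]+\frac1\Delta\Big[(\g^+-\tfrac12)a(X^-)-\tfrac12b(X^-)\Big].
$$
It has mass one, and $\E[\nu f]=\frac12(P_++P_-)a+\frac12(P_+-P_-)b=Qf$.

To bound the variance, we may subtract a constant from $f$ and assume $Qf=0$. The two brackets are independent, and each is at most $(|a|+|b|)/2$ in absolute value. The distributions of $X^\pm$ are at most $P_++P_-=2P_X$. Therefore
$$
\Delta^2\Var(\nu f)\le\E(|a|+|b|)^2\le\E(|a+bY|+2|b|)^2\le(1+4s_0)\Var_Q(f),
$$
where the last step uses Cauchy-Schwarz and \eqref{eqn:varQ}. So $\nu$ is a $\kappa$-correction with $\kappa=(1+4s_0)/\Delta^2$.

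Sort all instances by the proportions of their bags, and pair the $j$th smallest with the $j$th largest. Each pair straddles a median $\g^*$, and a leftover instance has proportion $\g^*$. For each pair, $\Delta^2\ge(\g^+-\g^*)^2+(\g^*-\g^-)^2$. Summing over the pairs gives $\sum\Delta^2\ge\sum_im_i(\g_i-\g^*)^2\ge V$. Discard the pairs with $\Delta=0$ and apply Theorem \ref{thm:master}.

\subsection{Proof of Theorem \ref{thm:random}}

Pair the bags arbitrarily, and consider a pair with sizes $m$ and $m'$. Let $\bar Y,\bar a,\bar b$ be averages over the first bag, and $\bar Y',\bar b'$ averages over the second. With $h:=1/m+1/m'$, define
$$
\nu f:=\bar a+\bar Y'\,\bar b+\Gamma,\qquad\text{where }\Gamma:=\frac{(\bar Y-\bar Y')(\bar b-\bar b')}h.
$$
This is a signed measure of mass one, and it is computed from the observed data.

Index the instances of both bags by $j$. Put $\alpha_j:=1/(m\sqrt h)$ in the first bag and $\alpha_j:=-1/(m'\sqrt h)$ in the second, so that $\sum_j\alpha_j=0$ and $\sum_j\alpha_j^2=1$. With $\xi_j:=Y_j-\E Y$ and $\zeta_j:=b(X_j)-\E b$, we have $\Gamma=(\sum_j\alpha_j\xi_j)(\sum_j\alpha_j\zeta_j)$. Hence $\E\Gamma=\Cov(Y,b)$. Since the bags are independent,
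$$
\E[\nu f]=\E a+\E Y\,\E b+\Cov(Y,b)=Qf.
$$

Let $q:=\sum_j\alpha_j^4\le1$. Expanding the square, and using $\xi^2\le4$ and $\E\xi^2\le1$,
$$
\E\Gamma^2=q\,\E[\xi^2\zeta^2]+(1-q)\big(\E\xi^2\,\E\zeta^2+2(\E\xi\zeta)^2\big)\le4\,\E\zeta^2\le4\,\E b^2.
$$
Write $\|b\|^2:=\E b^2$ and $v^2:=\Var(a+bY)$. The standard deviation of $\bar a$ is at most that of $a$, which is at most $v+\|b\|$. Those of $\bar Y'\bar b$ and $\Gamma$ are at most $\|b\|$ and $2\|b\|$. By Cauchy-Schwarz and \eqref{eqn:varQ},
$$
\Var(\nu f)\le(v+4\|b\|)^2\le(1+16s_0)\Var_Q(f).
$$
So the $\lfloor M/2\rfloor$ pairs give independent $(1+16s_0)$-corrections, and Theorem \ref{thm:master} completes the proof.

\end{document}
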